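\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[margin=2cm]{geometry}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\eff}{eff}
\DeclareMathOperator{\Rea}{Re}
\DeclareMathOperator{\Ima}{Im}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\tp}{^{\mathrm{T}}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}
\begin{center}
\Large\textbf{Efficiency Bounds for the Uniform Design in Repeated Item Response Testing with Stationary Random Effects}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study how much can be lost by giving the same number of items at each of $J\ge3$ test occasions when the random effects are stationary and the mean response has $J$ parameters. If the partial correlations of the random effects are nonnegative, the worst-case $D$-efficiency of this uniform design is exactly $\min_{1\le k\le J/2}(2k/J)^{k/J}$, which tends to $e^{-1/(2e)}\approx0.832$. The worst case is approached under seasonal correlation, and some non-uniform designs have a better worst case. Under AR(1) correlation the efficiency always exceeds $0.99$. Under an arbitrary stationary covariance it exceeds $0.79$; here the sharp constant remains open.

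Keywords: $D$-efficiency; repeated measures model; Toeplitz matrix; maximin design

MSC classification: Primary: 62K05. Secondary: 62M10, 15B05, 62P15
\end{abstract}

\section{Introduction}
When retest effects are studied, a fixed number of items has to be divided among several test occasions. The covariance of the individual abilities over time is rarely known at that stage, so it is natural to use tests of equal length. Freise, Holling and Schwabe (2022) give support to this choice when the number $J$ of time points equals the number $p$ of mean parameters, as it does for an unstructured mean. They prove that the uniform design is $D$-optimal under compound symmetry. Under AR(1) correlation they report an efficiency above $99.5\%$ for $J=3$ and three values of the variance ratio. Both covariance structures are stationary, and one may suspect that stationarity alone makes the uniform design almost optimal.

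The closest earlier result known to us points in the same direction. For a fixed stationary process with square-integrable autocorrelation, Bash, Goeckel and Towsley (2012) show that equal allocation is asymptotically optimal for the mean squared error of reconstructing the process. Their theorem concerns another criterion and is not uniform in the covariance. Protection against unknown covariance parameters in other mixed models has been studied by Majumdar and Stufken (2008) and Prus (2018). We know of no earlier efficiency bound for the present problem that exploits stationarity and is uniform in the covariance.

Our aim is to determine how far near-optimality of the uniform design extends for $J=p$. It extends to all AR(1) structures and all $J$, with efficiency above $0.99$. It fails in the class of stationary covariances with nonnegative partial correlations, which contains both structures of Freise et al.\ (2022). In that class we find the exact worst case for every $J$, and the loss tends to about $17\%$ as $J$ grows. No stationary covariance is much worse, since the loss always stays below $21\%$.

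Section~\ref{sec:model} fixes the model. In Section~\ref{sec:linear} we bound the criterion by the diagonal of an inverse Toeplitz matrix and describe the possible shapes of this diagonal. Section~\ref{sec:main} contains the efficiency bounds, a design that is more robust than the uniform one, and an example for $J>p$. Some numbers are given in Section~\ref{sec:numbers}, and open points are discussed in Section~\ref{sec:discussion}. The longer proofs are in the Appendix.

\section{Model Specifications}\label{sec:model}
We use the model of Freise et al.\ (2022) with $J\ge3$. Every subject answers $I_j$ items at time point $j$, where $\sum_jI_j=I$. The score of subject $n$ on item $i$ at that time is
\[
Y_{nji}=\mu_j(\bm\beta)+\gamma_{nj}+\varepsilon_{nji}.
\]
The errors are $N(0,\sigma_\varepsilon^2)$, the vectors $(\gamma_{n1},\dots,\gamma_{nJ})\tp$ are $N(\mat0,\mat\Sigma_\gamma)$, and all of these are independent. The $J\times p$ Jacobian $\mat A$ of the mean at $\bm\beta$ has rank $p$.

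We describe an approximate design by the relative test lengths $v_j=JI_j/I>0$, so that $\sum_jv_j=J$. The uniform design is $\mat v=\mat1$. Put
\[
\mat D=\diag(v_1,\dots,v_J),\qquad \mat S=\frac{I}{J\sigma_\varepsilon^2}\,\mat\Sigma_\gamma .
\]
Up to a constant factor, the information matrix is $\mat M(\mat v)=\mat A\tp(\mat D^{-1}+\mat S)^{-1}\mat A$. The $D$-efficiency of $\mat v$ is
\[
\eff_{\mat S}(\mat v)=\Big(\det\mat M(\mat v)\big/\sup_{\mat v'}\det\mat M(\mat v')\Big)^{1/p}.
\]
Except in Subsection~\ref{sub:larger}, we assume $J=p$. Then $\mat A$ cancels and
\begin{equation}\label{eq:eff}
J\log\eff_{\mat S}(\mat v)=L(\mat v)-\sup_{\mat v'}L(\mat v'),\qquad
L(\mat v)=\log\frac{\det(\mat I_J+\mat S)}{\det(\mat D^{-1}+\mat S)} .
\end{equation}
Thus $L(\mat v)$ is the gain of $\mat v$ over the uniform design, and $L(\mat1)=0$.

Let $\mathcal T_J$ be the set of real symmetric nonnegative definite $J\times J$ Toeplitz matrices. The random effects are stationary if $\mat S\in\mathcal T_J$. Let $\mathcal P_J$ be the closure of the set of positive definite $\mat S\in\mathcal T_J$ whose inverse has no positive off-diagonal entry. This condition says that the partial correlation of any two random effects, given all others, is nonnegative (see Karlin and Rinott, 1983). Compound symmetry and AR(1) with correlation $0\le\rho\le1$ belong to $\mathcal P_J$.

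The following seasonal structure will be extremal. For an integer $1\le k\le J/2$, let $\mat R_k$ have entries $1$ on the diagonal and at lag $J-k$, and $0$ elsewhere. It couples the $k$ disjoint pairs $(j,j+J-k)$, $j\le k$. If its off-diagonal ones are replaced by $\rho\in[0,1)$, blockwise inversion gives a matrix with nonpositive off-diagonal entries. Hence $\lambda\mat R_k\in\mathcal P_J$ for all $\lambda\ge0$.

Finally, we set
\[
\Lambda_J=\max_{1\le k\le J/2}k\log\frac{J}{2k},\qquad
e_J=e^{-\Lambda_J/J}=\min_{1\le k\le J/2}\Big(\frac{2k}{J}\Big)^{k/J}.
\]
The concave function $\frac y2\log\frac1y$ has maximum $1/(2e)$ at $y=1/e$, and $k=\lceil J/6\rceil$ gives $2k/J\in[1/3,2/3]$. Therefore
\begin{equation}\label{eq:Lambda}
0.135\le\Lambda_J/J\le1/(2e),\qquad \lim_{J\to\infty}\Lambda_J/J=1/(2e).
\end{equation}

\section{Linear Bounds for the Criterion}\label{sec:linear}
Let $\mat h=(h_1,\dots,h_J)$ be the diagonal of $\mat K=(\mat I_J+\mat S)^{-1}$. The upper bound in the first lemma comes from a log-convexity argument familiar from multiplicative design algorithms (see e.g.\ Yu, 2010).

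\begin{lemma}\label{lem:linear}
For every nonnegative definite $\mat S$ and every design $\mat v$,
\[
\sum_jh_j(1-1/v_j)\le L(\mat v)\le\sum_jh_j\log v_j .
\]
\end{lemma}
\begin{proof}
For $H\subseteq\{1,\dots,J\}$, let $\pi(H)$ be the principal minor of $\mat S$ on the complement of $H$, divided by $\det(\mat I_J+\mat S)$. Expansion of the determinant gives $e^{-L(\mat v)}=\sum_H\pi(H)\prod_{j\in H}v_j^{-1}$. In particular $\pi$ is a probability distribution, and $\sum_{H\ni j}\pi(H)=h_j$ by Cramer's rule. Jensen's inequality yields the upper bound. For the lower bound, apply $\log\det\mat X\le\operatorname{trace}(\mat X-\mat I_J)$ to $\mat X=\mat K^{1/2}(\mat D^{-1}+\mat S)\mat K^{1/2}$.
\end{proof}

The upper bound is small when the $h_j$ vary little.

\begin{lemma}\label{lem:range}
If $0<A\le q_j\le B$ for all $j$, then every design $\mat v$ satisfies
\[
\frac1J\sum_jq_j\log v_j\le\frac{(B-A)^2}{9\sqrt3}\Big(\frac1A+\frac1B\Big).
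\]
\end{lemma}

Stationarity restricts the shape of $\mat h$. For $1\le i\le J-1$ define $\mat q^{(i)}$ by
\[
q^{(i)}_j=\tfrac12\big(1_{\{j-i\ge1\}}+1_{\{j+i\le J\}}\big),
\]
which is half the number of time points at distance $i$ from $j$.

\begin{lemma}\label{lem:shape}
(a) If $\mat S\in\mathcal T_J$, then $h_j=h_{J+1-j}$ and, with $h_0=h_{J+1}=0$,
\[
\sum_{j=0}^J|h_{j+1}-h_j|\le2 .
\]
(b) If $\mat S\in\mathcal P_J$, then $\mat h$ is a convex combination of $\mat0,\mat1,\mat q^{(1)},\dots,\mat q^{(J-1)}$.
\end{lemma}

Both lemmas are proved in the Appendix. Lemma~\ref{lem:shape} rests on the inversion formula of Gohberg and Semencul (1972). Khina, Yeredor and Zamir (2020) used the resulting expression for the diagonal to study the trace of an inverse Toeplitz matrix.

\section{Efficiency of the Uniform Design}\label{sec:main}

\subsection{The Case $J=p$ with Nonnegative Partial Correlations}

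\begin{theorem}\label{thm:sharp}
Let $J=p\ge3$. Then
\[
\inf_{\mat S\in\mathcal P_J}\eff_{\mat S}(\mat1)=e_J .
\]
The infimum is approached by $\mat S=\lambda\mat R_k$ as $\lambda\to\infty$, where $k$ attains the minimum defining $e_J$. The best lower bound valid for all $J$ is $e^{-1/(2e)}$.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:linear} and~\ref{lem:shape}(b), it suffices for the lower bound to consider the vectors listed in Lemma~\ref{lem:shape}(b). For $i<J/2$ all entries of $\mat q^{(i)}$ lie in $[1/2,1]$. For $i=J-k$ with $k\le J/2$, the first $k$ and the last $k$ entries equal $1/2$, and the others vanish. Lemma~\ref{lem:range} and the arithmetic--geometric mean inequality give
\begin{equation}\label{eq:vertices}
\sum_jq_j\log v_j\le
\begin{cases}
0,&\mat q=\mat0\text{ or }\mat q=\mat1,\\
0.05\,J,&\mat q=\mat q^{(i)},\ i<J/2,\\
k\log(J/(2k)),&\mat q=\mat q^{(J-k)},\ k\le J/2.
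\end{cases}
\end{equation}
By \eqref{eq:Lambda} we get $L(\mat v)\le\Lambda_J$ for all $\mat v$, that is, $\eff_{\mat S}(\mat1)\ge e_J$.

Now let $\mat S=\lambda\mat R_k$ and write $j'=j+J-k$. Then
\begin{equation}\label{eq:seasonal}
\det(\mat D^{-1}+\mat S)=\prod_{j\le k}\Big(\frac\lambda{v_j}+\frac\lambda{v_{j'}}+\frac1{v_jv_{j'}}\Big)\prod_{k<j\le J-k}\Big(\lambda+\frac1{v_j}\Big),
\end{equation}
and hence
\begin{equation}\label{eq:limit}
\lim_{\lambda\to\infty}L(\mat v)=\sum_{j\le k}\log\frac{2}{1/v_j+1/v_{j'}} .
\end{equation}
Take $v_j$ close to $J/(2k)$ at the first $k$ and the last $k$ time points. Then the right hand side is arbitrarily close to $k\log(J/(2k))$. The last claim follows from \eqref{eq:Lambda}.
\end{proof}

In the extremal case the random effects cancel from the $k$ differences between corresponding seasons. Additional items improve the estimates of these differences, while the variance of everything else is dominated by the random effects.

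Nothing of this kind happens under AR(1) correlation. The observation of Freise et al.\ (2022) for $J=3$ holds in general, with a slightly smaller constant.

\begin{theorem}\label{thm:ar}
Let $J=p$ and $\mat S=(\lambda\rho^{|j-j'|})_{j,j'}$ with $\lambda>0$ and $0\le\rho\le1$. Then $\eff_{\mat S}(\mat1)>0.99$.
\end{theorem}

This is proved in the Appendix.

\subsection{The Case $J=p$ with Arbitrary Stationary Covariance}
Without the sign condition we still have Lemma~\ref{lem:shape}(a). We call a nonempty set $\{i+1,\dots,J-i\}$, $i\ge0$, a central block.

\begin{lemma}\label{lem:block}
Let $\mat S\in\mathcal T_J$. If $L(\mat v)>\Lambda_J$, then $\sum_{j\in B}\log v_j\ge L(\mat v)$ for some central block $B$.
\end{lemma}
\begin{proof}
Let $M$ be the maximum of $\Lambda_J$ and of the sums $\sum_{j\in B}\log v_j$ over central blocks. For $x>0$, let the symmetric set $E_x=\{j:h_j>x\}$ consist of $\nu(x)$ maximal runs of consecutive integers. Each run accounts for two crossings of the level $x$, so $\int_0^\infty\nu(x)\,dx\le1$ by Lemma~\ref{lem:shape}(a).

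We have $\sum_{j\in E_x}\log v_j\le\nu(x)M$. Indeed, if $\nu(x)=1$, then $E_x$ is a central block. If $\nu(x)=2$, the runs have a common length $k$, and the sum is at most $2k\log(J/(2k))\le2\Lambda_J$. If $\nu(x)\ge3$, the sum is at most $|E_x|\log(J/|E_x|)\le J/e\le3\Lambda_J$. Integration over $x$ and Lemma~\ref{lem:linear} give $L(\mat v)\le M$.
\end{proof}

A gain larger than that in Theorem~\ref{thm:sharp} therefore requires a design concentrated on the middle of the study. The gain of such designs can be bounded in the frequency domain, with the following result.

\begin{theorem}\label{thm:general}
Let $J=p\ge3$. Then
\[
0.79<\inf_{\mat S\in\mathcal T_J}\eff_{\mat S}(\mat1)\le e_J .
\]
For $J=3$ the infimum equals $e_3$.
\end{theorem}

The proof is in the Appendix. Stationarity cannot be dropped. If $\mat S$ is diagonal with $k$ zero entries and the other entries tend to infinity, the efficiency tends to $(k/J)^{k/J}$, which is below $0.7$ for $J=3$ and $k=1$.

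\subsection{More Robust Designs for $J=p$}
The least favorable covariances in Theorem~\ref{thm:sharp} reward long tests at both ends of the study. One can hedge against them.

\begin{theorem}\label{thm:maximin}
Let $J=p\ge3$.

(a) The uniform design is not maximin efficient over $\mathcal P_J$: there is a design $\mat v^\circ$ with $\inf_{\mat S\in\mathcal P_J}\eff_{\mat S}(\mat v^\circ)>e_J$.

(b) Let $J$ be a multiple of $4$. Put $v_j^\circ=6/5$ in the first and the last quarter of the time points and $v^\circ_j=4/5$ elsewhere. Then $\eff_{\mat S}(\mat v^\circ)>0.855$ for all $\mat S\in\mathcal P_J$, whereas $e_J\le2^{-1/4}<0.841$. For such $J$, no design has efficiency at least $0.917$ throughout $\mathcal P_J$.
\end{theorem}

The proof is again in the Appendix.

\subsection{The Case $J>p$}\label{sub:larger}
For a fixed number of parameters, the seasonal example excludes positive lower bounds that are independent of $J$.

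\begin{theorem}\label{thm:larger}
Let $J\ge3$ and $J>p$, and let the first and the last row of $\mat A$ be different. Then $\inf_{\mat S\in\mathcal P_J}\eff_{\mat S}(\mat1)\le(2/J)^{1/p}$.
\end{theorem}
\begin{proof}
Take $\mat S=\lambda\mat R_1$. The matrix $\mat M(\mat v)$ is the information in a normal vector with Jacobian $\mat A$ and covariance $\mat D^{-1}+\mat S$. Subtract the first coordinate of this vector from the last. The difference has variance $\delta=1/v_1+1/v_J$, and its covariances with the other coordinates do not depend on $\lambda$. After a linear reparameterization, the last row of the Jacobian is $(0,\dots,0,1)$. Its upper left $(J-1)\times(p-1)$ block $\mat B$ has full column rank.

Divide the first $J-1$ coordinates by $\sqrt\lambda$, and multiply the first $p-1$ columns of the Jacobian by $\sqrt\lambda$. None of these operations changes $\det\mat M(\mat v)/\det\mat M(\mat1)$. As $\lambda\to\infty$, the covariance tends to $\diag(\mat I_{J-1},\delta)$ and the Jacobian to $\diag(\mat B,1)$. The ratio thus tends to $2/\delta$, which can be made arbitrarily close to $J/2$.
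\end{proof}

\section{Numerical Illustration}\label{sec:numbers}
Table~\ref{tab:e} shows that the limit in Theorem~\ref{thm:sharp} is almost reached at $J=5$. The extremal lag is then $4$, as for five quarterly tests with an annually recurring individual effect.

\begin{table}[ht]
\centering
\caption{Worst-case efficiency of the uniform design over $\mathcal P_J$ for $J=p$}\label{tab:e}
\begin{tabular}{c|ccccccc}
$J$&3&4&5&6&7&8&$\infty$\\\hline
$e_J$&0.874&0.841&0.833&0.833&0.836&0.841&0.832
\end{tabular}
\end{table}

Much of the loss is present at finite variances. Let $J=p=7$, $I=70$ and $\mat\Sigma_\gamma=\sigma_\gamma^2\mat R_1$. Then $\lambda=a/7$, where $a=I\sigma_\gamma^2/\sigma_\varepsilon^2$. For $a=200$, evaluating \eqref{eq:seasonal} at the test lengths $(25,4,4,4,4,4,25)$ shows that the uniform design has efficiency below $0.908$. For $a=1000$, the lengths $(30,2,2,2,2,2,30)$ give the bound $0.872$.

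For $J=7$, Theorem~\ref{thm:larger} bounds the worst-case efficiency from above by $0.659$ for the three-parameter exponential curve of Freise et al.\ (2022), and by $0.732$ for their four-parameter logistic curve. On their grid of compound symmetric and AR(1) covariances, they found efficiencies of at least $0.72$ and $0.79$, respectively.

\section{Discussion}\label{sec:discussion}
For $J=p$, tests of equal length are almost optimal under AR(1) correlation, whatever the length of the study. Stationarity alone gives a much weaker guarantee. Under nonnegative partial correlations this guarantee is exactly $e_J$, and a moderate shift of items to both ends of the study improves it.

Two questions remain open. First, the best constant for all stationary covariances and all $J$ is only located between $0.79$ and $0.832$. We conjecture that Theorem~\ref{thm:sharp} holds with $\mathcal T_J$ in place of $\mathcal P_J$. By Lemma~\ref{lem:block}, the bound $L(\mat v)\le\Lambda_J$ already holds on $\mathcal T_J$ for all symmetric designs whose weights do not increase towards the middle. Second, Theorem~\ref{thm:maximin} bounds the maximin efficiency over $\mathcal P_J$ but does not identify a maximin design.

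\section*{Appendix: Proofs}

\subsection*{Proof of Lemma~\ref{lem:range}}
Let $\bar q$ be the mean of the $q_j$ and $\phi(y)=y\log y$. From $\log x\le x-1$ we get $\sum_jq_j\log(v_j\bar q/q_j)\le0$. Hence
\[
\frac1J\sum_jq_j\log v_j\le\frac1J\sum_j\phi(q_j)-\phi(\bar q).
\]
This settles the case $A=B$. Otherwise the right hand side is at most $\Delta(\bar q)$, where $\Delta$ is the chord of $\phi$ over $[A,B]$ minus $\phi$. The function $\Delta$ vanishes at $A$ and $B$. For $y=A+s(B-A)$ with $0\le s\le1$, it satisfies $-\Delta''(y)=1/y\le(1-s)/A+s/B$. Therefore
\[
\Delta(y)\le(B-A)^2\Big(\frac{(1-s)-(1-s)^3}{6A}+\frac{s-s^3}{6B}\Big),
\]
because the right side minus the left side is concave and vanishes at both endpoints. Finally, $s-s^3\le2/(3\sqrt3)$ on $[0,1]$. \qed

\subsection*{Proof of Lemma~\ref{lem:shape}}
The matrix $\mat T=\mat I_J+\mat S$ is positive definite and Toeplitz, with inverse $\mat K$. Put $c_i=K_{i+1,1}/\sqrt{K_{11}}$ for $0\le i\le J-1$, and $c_J=0$. The Gohberg--Semencul formula states that $\mat K=\mat L_1\mat L_1\tp-\mat L_2\mat L_2\tp$, where $\mat L_1$ and $\mat L_2$ are the lower triangular Toeplitz matrices with first columns $(c_0,\dots,c_{J-1})\tp$ and $(0,c_{J-1},\dots,c_1)\tp$. On the diagonal it reads
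\begin{equation}\label{eq:GS}
h_j=\sum_{i=0}^{j-1}c_i^2-\sum_{i=J-j+1}^{J-1}c_i^2
=\Big(c_0^2-\sum_{i=1}^{J-1}c_i^2\Big)+\sum_{i=1}^{J-1}2c_i^2\,q_j^{(i)} .
\end{equation}
The eigenvalues of $\mat K$ lie in $(0,1]$, so
\begin{equation}\label{eq:norm}
\sum_{i=0}^{J-1}c_i^2=(\mat K^2)_{11}/K_{11}\le1 .
\end{equation}

(a) The symmetry holds because $\mat T$ is invariant under time reversal. By \eqref{eq:GS}, $h_{j+1}-h_j=c_j^2-c_{J-j}^2$ for $0\le j\le J$. Now use \eqref{eq:norm}.

(b) By continuity we may assume that $\mat S$ is positive definite and that $\mat S^{-1}$ has nonpositive off-diagonal entries. The coefficients of $\mat1$ and of the $\mat q^{(i)}$ in \eqref{eq:GS} add up to $\sum_{i\ge0}c_i^2\le1$. It remains to show that the coefficient of $\mat1$ is nonnegative.

A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse. Applied to $\mat S^{-1}$, this shows that $\mat T$ has nonnegative entries. Applied to $\mat I_J+\mat S^{-1}$, it shows that $\mat K=\mat I_J-(\mat I_J+\mat S^{-1})^{-1}$ has nonpositive off-diagonal entries. So the vector $\bm\varphi=-(c_1,\dots,c_{J-1})\tp/c_0$ has nonnegative entries.

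Let $\mat T'$ be $\mat T$ without its first row and column. All its diagonal entries equal $T_{11}$. Blockwise inversion gives
\[
0<1/K_{11}=T_{11}-\bm\varphi\tp\mat T'\bm\varphi\le T_{11}(1-\|\bm\varphi\|^2).
\]
Thus $\sum_{i\ge1}c_i^2\le c_0^2$. \qed

\subsection*{Proof of Theorem~\ref{thm:ar}}
Let $(X_j)$ be a stationary Gaussian AR(1) sequence with variance $\lambda$ and correlation $\rho$. Let $Z_j$ be $X_j$ plus independent standard normal noise. Then $1/h_j$ is the conditional variance of $Z_j$ given the other members of $Z_1,\dots,Z_J$. Hence $h_j=y_j/(1+y_j)$, where $1/y_j$ is the conditional variance of $X_j$ given the same variables.

Let $1/x_l$ be the conditional variance of $X_j$ given $Z_{j-1},\dots,Z_{j-l}$. The sequence $(x_l)$ is nondecreasing and $x_0=1/\lambda$. The process is reversible, and past and future are independent given $X_j$. Bayes' formula therefore gives
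\[
y_j=x_{j-1}+x_{J-j}-x_0 .
\]
With $b=\lambda(1-\rho^2)$ we have $x_{l+1}=f(x_l)$, where $f(x)=(b+\rho^2/(1+x))^{-1}$. For $x\ge x_0$ we have $bx+\rho^2\ge1$, and so
\[
0\le f'(x)=\rho^2/(b(1+x)+\rho^2)^2\le1 .
\]
The increments of $(x_l)$ are thus nonincreasing. Writing $x=x_{J-1}$, we conclude that $x\le y_j\le2x$ for all $j$.

Apply Lemmas~\ref{lem:linear} and~\ref{lem:range} with $A=x/(1+x)$ and $B=2x/(1+2x)$. In terms of $t=1/(1+2x)\in(0,1)$,
\[
(B-A)^2\Big(\frac1A+\frac1B\Big)=t(1-t)\Big(1-\frac1{(1+t)^2}\Big)
\le t(1-t)\frac{7+16t}{27}\le\frac1{27}\Big(\frac74+\frac{64}{27}\Big)<0.153 .
\]
The first inequality replaces a concave function by its tangent at $t=1/2$. It follows that $L(\mat v)/J\le0.153/(9\sqrt3)<0.01$ for all $\mat v$, and $e^{-0.01}>0.99$. \qed

\subsection*{Proof of Theorem~\ref{thm:general}}
The upper bound follows from Theorem~\ref{thm:sharp}. For the lower bound, put $c=0.2355$, so that $e^{-c}>0.79$. We assume that $L(\mat v)>cJ$ for some $\mat S\in\mathcal T_J$ and some design $\mat v$, and derive a contradiction.

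The matrix $\mat S\otimes\mat I_l$ is again Toeplitz. Passing to $\mat S\otimes\mat I_l$ and $\mat D\otimes\mat I_l$ multiplies both $L$ and $J$ by $l$, so we may assume $J\ge100$. Put $n=J-1$ and $s_j=(2j-J-1)/n\in[-1,1]$.

Steps 3 and 4 below are modeled on a classical fact: if all zeros of a nonconstant polynomial lie on the unit circle, its mean square there is at most half its maximal squared modulus (O'Hara and Rodriguez, 1974; Saff and Sheil-Small, 1974). In our situation only some of the zeros lie on the circle.

\medskip\noindent\emph{Step 1: The design has a small second moment.} We show that
\begin{equation}\label{eq:moment}
\eta^2:=\frac1J\sum_jv_js_j^2\le0.4 .
\end{equation}
By Lemma~\ref{lem:block} and \eqref{eq:Lambda}, some central block $B$ satisfies $\sum_{j\in B}\log v_j>cJ$. Its size $k$ is at most $J-2$, since $\sum_{j=1}^J\log v_j\le0$. Put $y=k/J$.

The points $s_j$, $j\in B$, are the midpoints of $k$ equal intervals that partition $[-k/n,k/n]$. The function $-\log(1-s^2)$ is convex, so
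\[
-\frac1k\sum_{j\in B}\log(1-s_j^2)\le\sum_{l\ge1}\frac{(k/n)^{2l}}{l(2l+1)}
\le(2-2\log2)\frac{k^2}{n^2}\le0.63\,y^2 .
\]
The arithmetic--geometric mean inequality now gives
\[
1-\eta^2\ge\frac1J\sum_{j\in B}v_j(1-s_j^2)\ge e^{\psi(y)},\qquad \psi(y)=\log y+c/y-0.63\,y^2 .
\]
For $y\le0.3$ we have $\psi(y)\ge1+\log c-0.0567>-0.503$. On $[0.3,1]$ the function $y^2\psi'(y)=y-c-1.26y^3$ is concave, and it is positive at $0.3$. So $\psi$ first increases and then decreases there, and its minimum is at an endpoint. As $\psi(1)>-0.4$, we have $\psi>-0.503>\log0.6$ on $(0,1]$. This proves \eqref{eq:moment}.

\medskip\noindent\emph{Step 2: Reduction to a subspace.} Let $\mat e(\theta)=(e^{\mathrm ij\theta})_{j=1}^J$. By Carath\'eodory's theorem (see Grenander and Szeg\H{o}, 1958), every nonnegative definite Toeplitz matrix is a finite sum
\[
\mat S=\sum_\alpha g_\alpha\,\mat e(\theta_\alpha)\mat e(\theta_\alpha)^*
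\]
with $g_\alpha>0$ and distinct $\theta_\alpha\in[0,2\pi)$. For a set $Z$ of indices $\alpha$, let $\mat E_Z$ have the columns $\mat e(\theta_\alpha)$, $\alpha\in Z$. Expansion into principal minors gives
\[
\det(\mat D^{-1}+\mat S)=\frac1{\det\mat D}\sum_{|Z|\le J}\det(\mat E_Z^*\mat D\mat E_Z)\prod_{\alpha\in Z}g_\alpha .
\]
All terms are positive, because these Vandermonde matrices have full column rank. The same formula holds with $\mat I_J$ in place of $\mat D$. A ratio of two such sums is at most the largest ratio of corresponding terms. Hence, for some $Z$,
\begin{equation}\label{eq:subspace}
e^{L(\mat v)}\le\frac{\det\mat D\,\det(\mat E_Z^*\mat E_Z)}{\det(\mat E_Z^*\mat D\mat E_Z)}
=\frac1{\det(\mat C^*\mat D^{-1}\mat C)} .
\end{equation}
Here the $m=J-|Z|$ columns of $\mat C$ form an orthonormal basis of the orthogonal complement of the range of $\mat E_Z$. The equality is Jacobi's identity for complementary minors. As $L(\mat v)>0$, we have $m\ge1$.

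Define
\[
\mat G=\mat C(\mat C^*\mat D^{-1}\mat C)^{-1}\mat C^*,\qquad d(\theta)=\frac1J\mat e(\theta)^*\mat G\mat e(\theta).
\]
Then $d$ is a nonzero, nonnegative trigonometric polynomial of degree at most $n$. It vanishes at the $J-m$ points $\theta_\alpha$, $\alpha\in Z$. Writing $\langle\cdot\rangle$ for the mean over $[0,2\pi]$, we have $\langle d\rangle=\operatorname{trace}(\mat G)/J$.

Put $\kappa=1-\log2$. Apply $\log x\le x/2-\kappa$ to the $m$ eigenvalues of $(\mat C^*\mat D^{-1}\mat C)^{-1}$. By \eqref{eq:subspace},
\begin{equation}\label{eq:trace}
L(\mat v)/J\le\langle d\rangle/2-\kappa m/J .
\end{equation}

\medskip\noindent\emph{Step 3: The function $d$ varies slowly.} The matrix $\mat\Pi=\mat D^{-1/2}\mat G\mat D^{-1/2}$ is an orthogonal projection. The vector
\[
\mat z(\theta)=J^{-1/2}\big(\sqrt{v_j}\,e^{\mathrm ins_j\theta/2}\big)_{j=1}^J
\]
satisfies $\|\mat z\|=1$, $\|\mat z'\|=n\eta/2$ and $d=\mat z^*\mat\Pi\mat z$. In particular $d\le1$. Since $\Rea(\mat z^*\mat z')=0$ and $\|\mat\Pi\mat z-d\mat z\|^2=d(1-d)$, we get
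\[
|d'|=2\,\big|\Rea\big((\mat\Pi\mat z-d\mat z)^*\mat z'\big)\big|\le n\eta\sqrt{d(1-d)} .
\]
Away from the finitely many zeros of $d$, put $u=d'/(nd)$. By \eqref{eq:moment},
\begin{equation}\label{eq:slow}
d\,(0.4+u^2)\le0.4 .
\end{equation}

\medskip\noindent\emph{Step 4: The effect of the zeros.} By the Fej\'er--Riesz theorem, $d(\theta)=|P(e^{\mathrm i\theta})|^2$ for a polynomial $P$ of degree at most $n$ without zeros in the open unit disc. Write $P(\zeta)=P(0)\prod_{l=1}^n(1-\omega_l\zeta)$ with $|\omega_l|\le1$, allowing $\omega_l=0$. At least $J-m$ of the $\omega_l$ have modulus $1$, so at most $m-1$ have modulus less than $1$. The function
\[
\Phi(\zeta)=1-\frac{2\zeta P'(\zeta)}{nP(\zeta)}=\frac1n\sum_{l=1}^n\frac{1+\omega_l\zeta}{1-\omega_l\zeta}
\]
has positive real part in the disc, and $\Phi(0)=1$.

On the circle, the first expression gives $\Ima\Phi=u$. Let $r=\Rea\Phi$ there. In the second expression, a term with $|\omega_l|=1$ is purely imaginary on the circle, and the real part of any other term is a Poisson kernel with mean $1$. Thus $r\ge0$ and $\langle r\rangle\le(m-1)/n\le m/J$. From \eqref{eq:trace} we obtain
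\begin{equation}\label{eq:mean}
L(\mat v)/J\le\langle d/2-\kappa r\rangle .
\end{equation}

Put $R=r+0.55$. Since $R^2+u^2\le\max\{1,R^2/0.4\}\,(0.4+u^2)$, inequality \eqref{eq:slow} gives $d\,(R^2+u^2)\le\max\{0.4,R^2\}$. Therefore
\[
\Rea\frac{0.365}{\Phi+0.55}=\frac{0.365R}{R^2+u^2}\ge d\,\min\Big\{\frac{0.365R}{0.4},\frac{0.365}{R}\Big\}.
\]
Both entries of the minimum are at least $1/2-\kappa r$. The first is at least $0.365\cdot0.55/0.4>1/2$. For the second,
\[
0.365/R+\kappa r\ge2\sqrt{0.365\kappa}-0.55\kappa=0.5005\ldots>1/2 .
\]
As $d\le1$ and $r\ge0$, it follows that
\[
d/2-\kappa r\le d\,(1/2-\kappa r)\le\Rea\frac{0.365}{\Phi+0.55}
\]
at all but finitely many points of the circle. The rational function $1/(\Phi+0.55)$ is analytic and bounded in the disc, so its mean over the circle is its value at $0$. By \eqref{eq:mean},
\[
L(\mat v)/J\le0.365/1.55=0.23548\ldots<c ,
\]
which is the desired contradiction.

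\medskip\noindent\emph{The case $J=3$.} Inequality \eqref{eq:subspace} holds for every $J$ and every design. For $J=3$ and $|Z|\in\{0,1,3\}$, its middle term equals $\det\mat D\le1$ or $1$. For $|Z|=2$, $\mat C$ is a unit vector orthogonal to a vector whose entries have modulus one. The triangle inequality gives $\max_j|C_j|\le\frac12\sum_j|C_j|$, and hence $(\sum_j|C_j|)^2\ge2$. By the Cauchy--Schwarz inequality, $\mat C^*\mat D^{-1}\mat C\ge(\sum_j|C_j|)^2/3\ge2/3$. So $L(\mat v)\le\log(3/2)=\Lambda_3$. \qed

\subsection*{Proof of Theorem~\ref{thm:maximin}}
Let $\mat v^\circ$ be a symmetric design and $g_j=1/v_j^\circ-1$. By Lemmas~\ref{lem:linear} and~\ref{lem:shape}(b), every $\mat S\in\mathcal P_J$ and every design $\mat v$ satisfy
\begin{equation}\label{eq:regret}
L(\mat v)-L(\mat v^\circ)\le\max_{\mat q}\Big(\sum_jq_j\log v_j+\sum_jq_jg_j\Big),
\end{equation}
where $\mat q$ ranges over $\mat0,\mat1,\mat q^{(1)},\dots,\mat q^{(J-1)}$. We bound the first sum by \eqref{eq:vertices}.

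(a) Take $v_1^\circ=v_J^\circ=1+\epsilon$ and $v_j^\circ=1-2\epsilon/(J-2)$ otherwise. For $\mat q=\mat q^{(J-k)}$ with $k<J/2$, the bracket in \eqref{eq:regret} is at most
\[
\Lambda_J-\epsilon\,\frac{J-2k}{J-2}+O(\epsilon^2).
\]
For all other $\mat q$ it is at most $0.05J+O(\epsilon)$. These bounds do not depend on $\mat S$ or $\mat v$, and they are smaller than $\Lambda_J$ for small $\epsilon>0$.

(b) Now $g_j=-1/6$ on the outer quarters and $g_j=1/4$ elsewhere. The bracket is $0$ for $\mat q=\mat0$ and at most $J/24$ for $\mat q=\mat1$. For $\mat q^{(i)}$ with $i<J/2$ it is at most $0.05J+J/8-J/24<0.134J$. For $\mat q^{(J-k)}$ and $y=2k/J\le1$ it is at most
\[
\frac J2\Big(y\log\frac1y-\frac y6+\frac5{12}\max\{y-\tfrac12,0\}\Big).
\]
This expression decreases for $y\ge1/2$, because $\log2<3/4$. Its maximum is therefore attained at $y=e^{-7/6}$ and equals $Je^{-7/6}/2<0.156J$. By \eqref{eq:eff}, $\eff_{\mat S}(\mat v^\circ)>e^{-0.156}>0.855$. The bound on $e_J$ comes from $k=J/4$.

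Finally, let $\mat v$ be any design, and let $\alpha$ be the mean of its entries on the outer quarters. For $\mat S=\mat0$ its efficiency is $(\prod_jv_j)^{1/J}\le\sqrt{\alpha(2-\alpha)}$. For $\mat S=\lambda\mat R_{J/4}$, formula \eqref{eq:limit} shows that the upper limit of its efficiency as $\lambda\to\infty$ is at most $(\alpha/2)^{1/4}$. The first bound is below $0.917$ if $\alpha\ge1.4$, and the second is below $0.917$ if $\alpha\le1.4$. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bash, B.\,A., Goeckel, D. and Towsley, D. (2012). Asymptotic optimality of equal power allocation for linear estimation of WSS random processes. arXiv:1212.2316.

Freise, F., Holling, H. and Schwabe, R. (2022). Optimal design for estimating the mean ability over time in repeated item response testing. arXiv:2203.14318.

Gohberg, I. and Semencul, A. (1972). On the inversion of finite Toeplitz matrices and their continuous analogs. \emph{Matematicheskie Issledovaniya} 7(2), 201--223.

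Grenander, U. and Szeg\H{o}, G. (1958). \emph{Toeplitz Forms and Their Applications}. University of California Press.

Karlin, S. and Rinott, Y. (1983). M-matrices as covariance matrices of multinormal distributions. \emph{Linear Algebra Appl.} 52/53, 419--438.

Khina, A., Yeredor, A. and Zamir, R. (2020). Monotonicity of the trace-inverse of covariance submatrices and two-sided prediction. arXiv:2011.10810.

Majumdar, D. and Stufken, J. (2008). Optimal designs for mixed models in experiments based on ordered units. arXiv:0806.2901.

O'Hara, P.\,J. and Rodriguez, R.\,S. (1974). Some properties of self-inversive polynomials. \emph{Proc. Amer. Math. Soc.} 44, 331--335.

Prus, M. (2018). Optimal designs for minimax-criteria in random coefficient regression models. arXiv:1811.03472.

Saff, E.\,B. and Sheil-Small, T. (1974). Coefficient and integral mean estimates for algebraic and trigonometric polynomials with restricted zeros. \emph{J. London Math. Soc.} (2) 9, 16--22.

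Yu, Y. (2010). On a multiplicative algorithm for computing Bayesian D-optimal designs. arXiv:1005.2355.

\endgroup
\end{document}
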